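# From hitting times back to $L^2$ hypocoercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a strongly mixing Markov process with equilibrium $\mu$ is $L^2$ hypocoercive if and only if, for some $c>0$, the stationary hitting time of every set $U$ of positive measure has a finite exponential moment of order $c\,\mu(U)$. The best $c$ and a mixing time determine the hypocoercive rate up to universal constants. Without mixing, the same criterion holds with two independent copies of the process. Exponential ergodicity in the sense of Meyn and Tweedie gives the order $c\,\mu(U)/\log(e/\mu(U))$, and the logarithm is needed even for a planar Brownian motion with a smooth bounded drift. For Brownian motions in dimension at least two with a confining drift of size $|x|^a$, $a\ge0$, hypocoercivity is guaranteed exactly when $a\ge1$.

## 1. Introduction

Exponential convergence of a Markov process to its equilibrium $\mu$ can be proved with a Foster–Lyapunov function or, in $L^2(\mu)$, with a modified norm as in Dolbeault, Mouhot and Schmeiser [DMS]. Monmarché [M19] connected these methods through the hitting times $T_U$. He showed that $L^2$ hypocoercivity gives a constant $c>0$ such that
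$$\mathbb E_\mu\big(e^{c\,\mu(U)\,T_U}\big)<\infty\qquad\text{whenever }\mu(U)>0, \tag{1}$$
and he deduced a Lyapunov function for strongly hypoelliptic diffusions. That deduction uses a single compact set, and the dependence of the exponent on $U$ plays no role in it. We ask whether this dependence is what distinguishes hypocoercivity. Does (1) imply it?

For reversible elliptic diffusions the question does not arise, because an exponential moment for one bounded set already gives a Poincaré inequality [CGZ, K13]. Without reversibility, a Lyapunov function does not imply decay in $L^2$. This is shown for discrete-time chains in [KM], building on [Hä]; see also [K11], where $L^2$ decay is obtained from conditions on both the process and its time reversal. The closest result to ours that we know is due to Hermon [He]. For finite reversible chains, he characterizes the relaxation time by stationary *mean* hitting times of large sets, and he gives a non-reversible variant. That variant is related to the singular value gap of Chatterjee [C], studied in continuous time in [EL, X]. Condition (1) is of a different nature. It only concerns the far tails of the hitting times, and it contains no bound on the value of any moment.

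Our main result is that the answer is positive for every strongly mixing process, with a two-sided estimate of the rate (Theorem 1). The key step is an upper bound on the asymptotic hitting rate of a small set, obtained by a logistic iteration. Without mixing, (1) still forces a singular value gap, and (1) for two independent copies is equivalent to hypocoercivity (Theorem 6).

This allows a precise comparison of the two methods. Exponential ergodicity gives (1) up to a logarithm (Proposition 7). The logarithm is attained by a diffusion satisfying all the regularity assumptions of [M19], so the Lyapunov corollary of that paper has no converse (Theorem 8). Finally, for confining drifts of size $|x|^a$ in dimension at least two, the threshold that guarantees $L^2$ decay is $a=1$, whereas $a=0$ suffices for gradient drifts (Corollary 10).

## 2. Results and proofs

Let $(X_t)_{t\ge0}$ be a conservative Borel right process on a Polish space $E$, for instance a Feller process. Let $\mu$ be an invariant probability measure which is not a Dirac mass. We write $P_t$ and $L$ for the semigroup and its generator on $L^2(\mu)$, $\langle\cdot,\cdot\rangle$ for the scalar product, and $\|\cdot\|$ for both the norm and the operator norm. As in [M19], *hypocoercive* means the following.

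**Assumption 1.** There are $\rho>0$ and a bounded symmetric operator $S$ on $L^2(\mu)$ such that, for $f\in D(L)$,
$$\|Sf\|\le\tfrac12\|f-\mu f\|,\qquad \langle f,Lf+SLf\rangle\le-\rho\|f-\mu f\|^2 .$$

Let $\rho_*$ be the supremum of the admissible $\rho$, with $\rho_*=0$ if there is none. Assumption 1 gives $\|P_t-\mu\|\le\sqrt3\,e^{-2\rho t/3}$, see [M19]. Conversely,
$$\int_0^\infty\|P_s-\mu\|^2\,ds\le I<\infty\quad\Longrightarrow\quad\rho_*\ge\frac1{4I}. \tag{2}$$
Indeed, the classical choice $S=\frac1{2I}\int_0^\infty(P_s-\mu)^*(P_s-\mu)\,ds$ vanishes on constants, has norm at most $1/2$, and satisfies $\langle f,SLf\rangle=-\|f-\mu f\|^2/(4I)$. So Assumption 1 is equivalent to the exponential decay of $\|P_t-\mu\|$.

For a Borel set $U$, let $T_U=\inf\{t\ge0:X_t\in U\}$, and set
$$\theta(U)=\sup\{\theta>0:\mathbb E_\mu(e^{\theta T_U})<\infty\},\qquad \kappa=\inf_{\mu(U)>0}\frac{\theta(U)}{\mu(U)},$$
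with $\sup\emptyset=0$. Then (1) says that $\kappa>0$. Since $\theta$ is monotone and $\mu$ is inner regular, the infimum may be restricted to compact sets. Rosenblatt's strong mixing coefficient is
$$\alpha(t)=\sup_{0\le f,g\le1}|\langle f,P_tg\rangle-\mu f\,\mu g| .$$
It is non-increasing and at most $1/4$. We set $\tau=\inf\{t:\alpha(t)\le1/100\}$.

**Theorem 1.** *With values in $[0,\infty]$,*
$$\frac1{37}\Big(\tau+\frac1\kappa\Big)\ \le\ \frac1{\rho_*}\ \le\ 6\cdot10^6\,\Big(\tau+\frac1\kappa\Big).$$
*In particular, if $\alpha(t)\to0$, then Assumption 1 is equivalent to (1).*

The first inequality is essentially contained in [M19], and the second is the new one. The constants are not optimized.

The proof uses three lemmas. Let $\zeta_t$ be an exponential variable with mean $t$, independent of the process. Let $K_tf(x)=\mathbb E_xf(X_{\zeta_t})$, so that $K_t=(\mathrm{Id}-tL)^{-1}$. Define $\bar\alpha(t)$ like $\alpha(t)$, with $K_t$ in place of $P_t$. Then
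$$\bar\alpha(t)\le\mathbb E\,\alpha(\zeta_t)\le\frac1{100}+\frac{\tau}{4t}. \tag{3}$$

The first lemma says that a set which is seldom visited during one time window can be avoided forever at a comparable cost per window. The statement is reminiscent of the Lovász local lemma, but only one mixing coefficient is assumed small.

**Lemma 2.** *Let $t>0$, let $U$ be a Borel set, and let $p=\mathbb P_\mu(T_U<\zeta_t)$. If $\bar\alpha(t)+2p<1/4$, then*
$$\theta(U)\le\frac1t\cdot\frac{p}{1/4-\bar\alpha(t)-p}.$$

*Proof.* Write $\bar\alpha=\bar\alpha(t)$ and $\delta=p/(1/4-\bar\alpha-p)\in[0,1]$. The logistic map $\Phi(u)=u+\delta u(1-u)$ sends $[0,1]$ to itself. On this interval it is non-decreasing and $(1+\delta)$-Lipschitz. Define
$$Qf(x)=\mathbb E_x\big(f(X_{\zeta_t})\mathbf 1_{T_U\ge\zeta_t}\big),\qquad u_0=1,\qquad u_{n+1}=\Phi(Qu_n),\qquad m_n=\mu u_n .$$
The function $v=K_tu_n$ takes values in $[0,1]$ and has mean $m_n$. Moreover
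$$\mu|v-Qu_n|\le p,\qquad \mu(v^2)=\langle v,K_tu_n\rangle\le m_n^2+\bar\alpha .$$
Therefore
$$m_{n+1}\ \ge\ \mu\big(\Phi(v)\big)-(1+\delta)p\ \ge\ \Phi(m_n)-\delta\bar\alpha-(1+\delta)p\ =\ \Phi(m_n)-\delta/4 .$$
Since $\Phi(1/2)=1/2+\delta/4$, induction gives $m_n\ge1/2$ for all $n$. On the other hand $u_n\le(1+\delta)^nQ^n1$, so $\mu(Q^n1)\ge\frac12(1+\delta)^{-n}$.

Let $N$ be the number of points in $[0,T_U]$ of an independent Poisson process of rate $1/t$. By the Markov property, $\mu(Q^n1)=\mathbb P_\mu(N\ge n)$. Hence, for $\theta>0$ and every $n$,
$$\mathbb E_\mu(e^{\theta T_U})=\mathbb E_\mu\big((1+\theta t)^N\big)\ge\frac12\Big(\frac{1+\theta t}{1+\delta}\Big)^n .$$
The left-hand side is thus infinite when $\theta t>\delta$. ∎

Next, consider the singular value gap
$$\gamma=\inf\{\|Lf\|:f\in D(L),\ \|f-\mu f\|=1\}.$$
Let $\mathcal C$ be the image of the bounded Borel functions under $K_t$. This space does not depend on $t$, contains the constants and is a core for $L$.

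For $f\in\mathcal C$, the process $M_s=f(X_s)-f(X_0)-\int_0^sLf(X_r)\,dr$ is a right-continuous martingale with stationary increments under $\mathbb P_\mu$. Its variance is therefore linear in $s$, and letting $s\to0$ identifies it as $-2s\langle f,Lf\rangle$. By Doob's inequality,
$$\Big(\mathbb E_\mu\sup_{r\le s}|f(X_r)-f(X_0)|^2\Big)^{1/2}\le\sqrt{8s\|f\|\,\|Lf\|}+s\|Lf\| . \tag{4}$$
This yields a Cheeger-type statement, close in spirit to [He].

**Lemma 3.** *If $\gamma<1/(1600\,t)$, there is a Borel set $U$ with $0<\mu(U)\le1/2$ and*
$$\mathbb P_\mu\big(X_s\in U\text{ for some }s\in[0,\zeta_t]\big)\le\tfrac54\,\mu(U).$$

*Proof.* Let $\varepsilon=1/1600$. Choose $f\in\mathcal C$ with $t\|Lf\|<\varepsilon\|f-\mu f\|$. After adding a constant and rescaling, we may assume that $0$ is a median of $f$ and that $\|f\|=1$. Then $t\|Lf\|\le\varepsilon$.

By (4) and Minkowski's inequality, $D=\sup_{s\le\zeta_t}|f(X_s)-f(X_0)|$ has $L^2$ norm at most $\sqrt{8\varepsilon}+\sqrt2\,\varepsilon$. The variables $Y_\pm=\sup_{s\le\zeta_t}f_\pm(X_s)$ satisfy $Y_\pm\le f_\pm(X_0)+D$, so
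$$\mathbb E_\mu(Y_+^2+Y_-^2)\le(1+4\sqrt\varepsilon+2\varepsilon)^2<\tfrac54 .$$
Since $\mu(f_+^2+f_-^2)=1$, this gives
$$\sum_\pm\int_0^\infty2r\Big(\mathbb P_\mu(Y_\pm>r)-\tfrac54\,\mu(f_\pm>r)\Big)dr<0 .$$
Take a sign and a level $r>0$ for which the integrand is negative, and set $U=\{f_\pm>r\}$. ∎

The third lemma relies on Wei's form of the Gearhart–Prüss theorem [We, Theorem 1.3], also used in [EL]. It states that if the generator $H$ of a strongly continuous contraction semigroup on a complex Hilbert space satisfies $\|(H-i\omega)f\|\ge\Psi\|f\|$ for all $\omega\in\mathbb R$ and $f\in D(H)$, then $\|e^{sH}\|\le e^{\pi/2-s\Psi}$.

**Lemma 4.** *We have $1/\rho_*\le36\,\tau+144/\gamma$.*

*Proof.* We may assume $\tau<\infty$ and $\gamma>0$. Let $f\in D(L)$ be complex-valued with $\mu f=0$ and $\|f\|=1$. Let $\omega\in\mathbb R$ and $\varepsilon=\|(L-i\omega)f\|$. Then $\|P_sf-e^{i\omega s}f\|\le s\varepsilon$. By positivity of $P_s$, the function $g=|f|$ satisfies
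$$\langle g,P_sg\rangle\ge|\langle f,P_sf\rangle|\ge1-s\varepsilon ,$$
and so $\langle g,K_tg\rangle\ge1-t\varepsilon$.

For centred $u\in D(L)$, dissipativity gives $\|u-tLu\|\ge t\|Lu\|\ge t\gamma\|u\|$. With $t=2/\gamma$ we get $\|K_t-\mu\|\le1/2$, hence $\langle g,K_tg\rangle\le1-\frac12\|g-\mu g\|^2$. It follows that $\|g-\mu g\|^2\le4\varepsilon/\gamma$.

Write $f=e^{i\varphi}g$ and $f_1=e^{i\varphi}\mu g$. Then $|f_1|\le1$ and $\|f-f_1\|\le2\sqrt{\varepsilon/\gamma}$. The definition of $\alpha$ gives $\|P_su-\mu u\|^2\le\alpha(s)$ when $0\le u\le1$. Treating real and imaginary parts separately, we obtain $\|(P_s-\mu)f_1\|^2\le8\alpha(s)\le1/4$ for $s>\tau$. For such $s$,
$$1-s\varepsilon\le\|P_sf\|\le\tfrac12+2\sqrt{\varepsilon/\gamma}\le\tfrac34+4\varepsilon/\gamma .$$
Thus $\varepsilon\ge\Psi:=(4\tau+16/\gamma)^{-1}$. Wei's theorem on the space of centred functions gives $\|P_s-\mu\|\le\min(1,e^{\pi/2-s\Psi})$. We conclude by (2) with $I=(\pi+1)/(2\Psi)$. ∎

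*Proof of Theorem 1.* Under Assumption 1, [M19, Theorem 2] gives $\theta(U)\ge\rho\,\mu(U)/31$. Also $\alpha(t)\le\frac{\sqrt3}4e^{-2\rho t/3}$, so $\tau\le6/\rho$. This proves the first inequality.

For the second, we claim that
$$\bar\alpha(t)\le\tfrac1{50}\ \text{ and }\ \kappa t>10\quad\Longrightarrow\quad\gamma\ge\frac1{1600\,t}. \tag{5}$$
Otherwise, let $U$ be given by Lemma 3 and put $m=\mu(U)$. By inclusion–exclusion,
$$m^2+\tfrac1{50}\ \ge\ \mathbb P_\mu(X_0\in U,\ X_{\zeta_t}\in U)\ \ge\ 2m-\tfrac54m .$$
As $m\le1/2$, this forces $m\le4/50$. Lemma 2 therefore applies with $p\le\frac54m\le\frac1{10}$. It yields $\theta(U)\le\frac54m/(0.13\,t)\le10\,m/t$, which contradicts $\kappa t>10$.

By (3), we can use (5) for every $t>\max(25\tau,10/\kappa)$. Hence $1/\gamma\le40000\,(\tau+1/\kappa)$, and Lemma 4 finishes the proof. ∎

The concentration inequality of [M19] (see also [BR]) has a converse as well.

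**Corollary 5.** *Suppose that $P_t(x,\cdot)\to\mu$ in total variation for $\mu$-almost every $x$, at no particular rate. The following are equivalent.*

1. *Assumption 1 holds.*
2. *There is $c>0$ such that, for all bounded Borel $V$ with $\mu V=0$ and all $r>0$,*
$$\limsup_{t\to\infty}\frac1t\log\mathbb P_\mu\Big(\frac1t\int_0^tV(X_s)\,ds\ge r\Big)\le-\frac{c\,r^2}{\|V\|^2+r\|V\|_\infty}.$$
3. *Condition (1) holds.*

*Proof.* The first statement implies the second by [M19, Theorem 1]. Taking $V=\mu(U)-\mathbf 1_U$ and $r=\mu(U)$ in the second gives $\kappa\ge c/2$. Finally $\alpha(t)\to0$ by dominated convergence, so Theorem 1 applies. ∎

Mixing cannot simply be dropped. A uniform rotation of the circle, however slow, has $\kappa=\infty$ and $\rho_*=0$. The same example shows that $\gamma$ has no lower bound in terms of $\kappa$ alone. A qualitative statement nevertheless holds in general.

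**Theorem 6.** *Without any mixing assumption, (1) implies $\gamma>0$. Moreover, Assumption 1 holds if and only if the pair formed by two independent copies of the process satisfies (1) on $(E^2,\mu\otimes\mu)$.*

*Proof.* Assume (1). By (5), the first claim follows if we show that $\bar\alpha(t)\to0$. The argument borrows the asymptotically invariant sets of ergodic theory [JS].

First, a bounded $P_t$-invariant function $f$ is $\mu$-a.e. constant. Indeed, $f$ has a version in $\mathcal C$, and by (4) this version is constant along $\mathbb P_\mu$-almost every path. If $U=\{f>r\}$ had measure in $(0,1)$, then $T_U$ would be infinite with positive probability.

Suppose that $\bar\alpha(t_n)>\eta>0$ along a sequence $t_n\to\infty$. There are then Borel functions $0\le g_n\le1$ such that $f_n=K_{t_n}g_n$ satisfies
$$\mu\big((f_n-\mu f_n)_+\big)=\mu\big((f_n-\mu f_n)_-\big)>\eta .$$
For $r\in[\mu f_n,\mu f_n+\eta/2]$, the measure of $\{f_n>r\}$ therefore lies in $[\eta/2,1-\eta]$.

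Let $e(A)$ be the $\mathbb P_\mu$-probability that $s\mapsto\mathbf 1_A(X_s)$ is not constant on $[0,1]$. The integral $\int e(\{f_n>r\})\,dr$ is the mean oscillation of $f_n(X_s)$ on $[0,1]$. It tends to $0$ by (4), because $|Lf_n|\le1/t_n$. After extracting a subsequence, we obtain Borel sets $A_n$ with
$$e(A_n)\to0,\qquad\mu(A_n)\to m\in(0,1).$$
Since $\|P_s\mathbf 1_{A_n}-\mathbf 1_{A_n}\|^2\le e(A_n)$ for $s\le1$, every weak limit point of $\mathbf 1_{A_n}$ is invariant, hence equal to $m$. Thus $\mu(B\cap A_n)\to m\,\mu(B)$ for every Borel set $B$. We also have $e(B\cap A_n)\le e(B)+e(A_n)$.

Intersecting $k$ of the sets $A_n$, with successively chosen large indices, we get a set $B_k$ such that
$$m^k/2\le\mu(B_k)\le2m^k,\qquad e(B_k)\le m^k/(4k^2).$$
The stationary process stays in $B_k$ throughout $[0,k^2]$ with probability at least $m^k/4$. For $k_0$ large, $U=E\setminus\bigcup_{k\ge k_0}B_k$ has positive measure, and $\mathbb P_\mu(T_U\ge k^2)\ge m^k/4$ for all $k\ge k_0$. So $\theta(U)=0$, contradicting (1). The first claim is proved.

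If the pair satisfies (1), it therefore has a positive singular value gap. By a theorem of Eberle and Lörler [EL, Theorem 12], this implies $\|P_t-\mu\|\le1/e$ for some $t$, hence Assumption 1 by (2). Conversely, $\|P_t\otimes P_t-\mu\otimes\mu\|\le2\|P_t-\mu\|$. So the pair is hypocoercive when the process is, and it then satisfies (1). ∎

We now turn to what the Meyn–Tweedie method says about $\theta(U)$. Its usual conclusion is the following.

**Assumption 2.** There are a Borel function $W:E\to[1,\infty)$ with $\mu W<\infty$ and constants $C\ge1$, $c>0$ such that $|P_tf-\mu f|\le Ce^{-ct}W$ for all $t\ge0$ and all Borel $f$ with $|f|\le W$.

**Proposition 7.** *Under Assumption 2, if $\mu(U)>0$, then*
$$\theta(U)\ge\frac{c\,\mu(U)}{2\log\big(6C\,\mu W/\mu(U)\big)} .$$

*Proof.* Let $m=\mu(U)$ and $\eta=m/(2\mu W)\le1/2$. Define $t$ by $Ce^{-ct}=\eta/3$, and let $Qf=P_t(\mathbf 1_{U^c}f)$. Since $1+\eta W\le\frac32W$,
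$$Q(1+\eta W)\le1-m+\eta\,\mu W+\tfrac\eta2W\le(1-\tfrac m2)(1+\eta W).$$
Hence $\mathbb P_\mu(T_U>nt)\le\mu(Q^n1)\le\frac32(1-m/2)^n$, and $\theta(U)\ge m/(2t)$. ∎

By Corollary 5, a process satisfying Assumption 2 is hypocoercive exactly when this logarithm can be removed.

## 3. A few examples

In this section $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes a two-sided bound up to such constants. For $a\ge0$, consider on $\mathbb R^d$ the diffusions
$$dX_t=b(X_t)\,dt+\sqrt2\,dB_t,\qquad x\cdot b(x)\le C-c|x|^{1+a},\qquad|b(x)|\le C(1+|x|)^a, \tag{6}$$
with $b$ smooth. For small $\varepsilon>0$, the function $W=\exp(\varepsilon\sqrt{1+|x|^2})$ satisfies $LW\le-cW$ outside a compact set. For such an elliptic diffusion, this drift condition implies Assumption 2 [DMT, Theorem 5.2]. If $b$ is a gradient, it also implies a Poincaré inequality [BCG], hence Assumption 1.

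For $a<1$, Assumption 1 can be destroyed by a purely angular drift, which does not even change the law of $(|X_t|)_{t\ge0}$.

**Theorem 8.** *Let $a\in[0,1)$, and let $G$ be a smooth radial function on $\mathbb R^2$ equal to $|x|^{1+a}$ for $|x|\ge1$. There is a smooth vector field $\xi$ with $x\cdot\xi(x)=0$ such that $b=-\nabla G+\xi$ satisfies (6) and, for some closed discs $U_n$ with $0<\mu(U_n)\to0$,*
$$\theta(U_n)\le C\,\mu(U_n)\,|\log\mu(U_n)|^{-\frac{1-a}{1+a}} .$$
*The process is not hypocoercive, and $\mu$ satisfies no Poincaré inequality. For $a=0$, the drift $b$ and all its derivatives are bounded.*

The idea is to prescribe $\mu$ so that it is nearly uniform on large discs. The process reaches such a disc very rarely, and then needs a long time to cross it.

*Proof.* **Step 1: prescribing the equilibrium.** Let $(r,\phi)$ be polar coordinates, $\beta=1+a$ and $z=r^\beta$. For $r\ge1$,
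$$\Delta-\nabla G\cdot\nabla=\beta^2r^{2a}\big(\mathcal A+(\beta z)^{-2}\partial_\phi^2\big),\qquad\mathcal A=\partial_z^2+(z^{-1}-1)\partial_z .$$
Let $h$ be smooth and positive, equal to $1$ for $z\le2$, and with mean $1$ on each circle centred at the origin. Define
$$J=\int_\pi^\phi\mathcal Ah(z,\phi')\,d\phi',\qquad w=\frac{(\beta z)^{-2}\partial_\phi h+J}{h},\qquad\xi\cdot\nabla=\beta^2r^{2a}\,w\,\partial_\phi .$$
Since $\mathcal Ah$ has zero angular mean, $J$ is $2\pi$-periodic. So $\xi$ is a smooth vector field vanishing near the origin, and $|\xi|=\beta^2r^a|zw|$. By construction,
$$\mathcal Ah+(\beta z)^{-2}\partial_\phi^2h=\partial_\phi(wh).$$
This says that $\int Lf\,he^{-G}dx=0$ for all $f\in C_c^\infty$. The diffusion does not explode, and $he^{-G}$ is integrable. By Echeverría's theorem [EK, Theorem 4.9.17], the invariant probability measure is $\mu\propto he^{-G}dx$.

**Step 2: choice of $h$.** Fix smooth positive functions $\psi,\lambda$ on $(0,\infty)$ such that $\psi(10z)=10\psi(z)$, $\lambda(10z)=10\lambda(z)$ and
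$$\psi(z)\ge2z\text{ everywhere},\quad\psi=12\text{ on }[1,5],\quad\lambda=4\text{ on }[2,4],\quad\lambda(z)\le z/10\text{ on }[5,10].$$
Both are comparable to $z$, and their derivatives of every positive order are bounded on $[1,\infty)$. For $z\ge2$, set
$$s(z)=\int_1^z\frac{e^u}u\,du,\qquad q=s\,e^{-\psi},\qquad k(z,\phi)=\sum_{j\in\mathbb Z}\frac{\pi\lambda(z)}{\cosh^2\big(\lambda(z)(\phi-2\pi j)\big)} .$$
Then $\mathcal As=0$, $s\asymp e^z/z$ and $0<q\le e^{-z}$. The function $k$ is even in $\phi$ and has angular mean $1$. We take
$$h=(1-q)k+q\qquad\text{for }z\ge3 .$$
For $2\le z\le3$, we interpolate convexly between this expression and $1$ with a smooth cutoff in $z$.

**Step 3: bounds on the drift.** Let $z\ge3$, and let $D$ be any product, possibly empty, of the operators $\partial_z$ and $z^{-1}\partial_\phi$. Constants may depend on $D$. For $|\phi|\le\pi$,
$$k\asymp z\,e^{-2\lambda|\phi|},\qquad|Dk|\le Ck,\qquad|Dq|\le Cq . \tag{7}$$
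To see the bounds on $k$, note that every derivative of $\cosh^{-2}$ is bounded by a multiple of $\cosh^{-2}$. Applying $D$ to the $j$-th term thus costs at most a polynomial factor in $|j|$. For $j\neq0$, that term is at most $Cze^{-2\lambda|\phi|}e^{-4\pi\lambda(|j|-1)}$, and $\lambda$ is bounded below. The bound on $q$ holds because each derivative of $s$ is $O(s)$ and the derivatives of $\psi$ are bounded.

It follows that $h\asymp k+q$ and $|Dh|\le Ch$. Let $Z=10^n$. On $[Z,5Z]$ the function $\psi$ is constant, so $\mathcal Aq=0$. On $[5Z,10Z]$ we have $k\ge ce^{-\pi z/5}\ge cq$. In both cases (7) gives
$$|D\mathcal Ah|\le Ck .$$
Now $J$ is odd in $\phi$, and $\int_\phi^\pi k\,d\phi'\le Ck(z,\phi)/z$ for $\phi\in[0,\pi]$. Hence $|\partial_z^iJ|\le Ck/z$ for each $i\ge0$. Together with $\partial_\phi J=\mathcal Ah$, this gives $|D(zJ)|\le Ck$, and therefore $|D(zw)|\le C$.

In particular (6) holds. When $a=0$, the fields $\partial_z$ and $z^{-1}\partial_\phi$ form the orthonormal polar frame, so all the derivatives of $\xi$ are bounded.

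**Step 4: the discs.** Consider the sector $\{2Z\le z\le4Z,\ \pi/2\le\phi\le3\pi/2\}$, where $\psi=12Z$ and $\lambda=4Z$. On it,
$$k\le CZe^{-4\pi Z},\qquad q\asymp Z^{-1}e^{z-12Z}\ge Z^{-1}e^{-10Z}.$$
Since $4\pi>10$, we get $h\asymp q$. So the density of $\mu$ is comparable to the *constant* $Z^{-1}e^{-12Z}$ on the sector, uniformly in $n$.

The sector contains a disc of radius $2R$ with $R\asymp Z^{1/\beta}$. Let $U_n$ be the concentric closed disc of radius $R$. Choose a smooth $f$ supported in the larger disc, with $\mathbf 1_{U_n}\le f\le1$, $|\nabla f|\le C/R$ and $|\Delta f|\le C/R^2$. Then $|Lf|\le CR^{a-1}$. With $t=R^{1-a}$, Dynkin's formula at time $T_{U_n}\wedge\zeta_t$ gives
$$\mathbb P_\mu(T_{U_n}<\zeta_t)\le\mu f+t\,\mu|Lf|\le C\mu(U_n).$$
As $n\to\infty$, we have $\mu(U_n)\to0$ and $t\to\infty$, and $\bar\alpha(t)\to0$ by Assumption 2. For large $n$, Lemma 2 thus yields $\theta(U_n)\le C\mu(U_n)R^{a-1}$. This is the stated bound, because $|\log\mu(U_n)|\asymp Z\asymp R^{1+a}$.

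Hence $\kappa=0$ and Assumption 1 fails. Finally $\mu(|\nabla f|^2)\le CR^{-2}\|f-\mu f\|^2$ for large $n$, which excludes a Poincaré inequality. ∎

For $a=0$, Theorem 8 shows that Proposition 7 is sharp up to a constant. In that case the process is uniformly elliptic, with smooth coefficients that are bounded together with their derivatives. Its transition density has a Gaussian upper bound, while the density of $\mu$ is at least $e^{-C(1+|x|)}$. So the density of $P_t(x,\cdot)$ with respect to $\mu$ is bounded in $L^2(\mu)$, locally uniformly in $x$. Both regularity assumptions of [M19, Corollary 3] therefore hold and there is a Lyapunov function, yet the process is not hypocoercive.

The crossing time $R^{1-a}$ stops diverging at $a=1$. At that point the obstruction disappears, even with degenerate noise.

**Proposition 9.** *Consider on $\mathbb R^d$ the equation*
$$dX_t=\big(MX_t+\sigma F(X_t)\big)\,dt+\sigma\,dB_t ,$$
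*where the matrix $[\sigma,M\sigma,\dots,M^{d-1}\sigma]$ has rank $d$, and $F$ is locally Lipschitz with at most linear growth. Suppose that $x\cdot\Gamma\big(Mx+\sigma F(x)\big)\le C-c|x|^2$ for some symmetric positive definite matrix $\Gamma$. Then the process has a unique invariant probability measure and is hypocoercive.*

This includes kinetic Langevin processes with non-gradient forces. For those, $L^2$ decay is proved in [M25], building on [HKR], when the drift is globally Lipschitz and contracts distant *pairs* of points. Here a one-point condition suffices, although we give no explicit rate. The proof does not use Theorem 1. It follows Wang's idea [Wa] of combining a Harnack inequality with Gaussian moments.

*Proof.* After a linear change of variables, $\Gamma=\mathrm{Id}$. Let $Y$ be the Gaussian process obtained for $F=0$, with semigroup $H_t$. Fix $s>0$ small enough that
$$\mathbb E_x\exp\Big(6\int_0^s|F(Y_r)|^2dr\Big)\le Ce^{C|x|^2}.$$
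By Girsanov's theorem, $P_sf(x)=\mathbb E_x(f(Y_s)\mathcal Z)$, where $\mathcal Z$ is the stochastic exponential of $\int_0^sF(Y_r)\cdot dB_r$. The Cauchy–Schwarz inequality and the preceding bound give $\mathbb E_x(\mathcal Z^2+\mathcal Z^{-1})\le Ce^{C|x|^2}$. The covariance of $Y_s$ is invertible by the rank condition. So for $f\ge0$, again by Cauchy–Schwarz,
$$(P_sf(x))^2\le Ce^{C|x|^2}H_sf^2(x),\qquad(H_sf(x))^2\le e^{C|x-y|^2}H_sf^2(y),\qquad(H_sf(y))^2\le Ce^{C|y|^2}P_sf^2(y).$$
Applying these to $f$, $f^2$ and $f^4$ in turn, we get, for some $C_1>0$,
$$(P_sf(x))^8\le Ce^{C_1(|x|^2+|y|^2)}P_sf^8(y). \tag{8}$$

Let $W_\varepsilon(x)=e^{\varepsilon|x|^2}$. There are $\varepsilon_0,c_2,C_2>0$ such that
$$LW_\varepsilon\le\varepsilon(C_2-c_2|x|^2)W_\varepsilon\qquad\text{for }0<\varepsilon\le\varepsilon_0 . \tag{9}$$
Applied to indicator functions, (8) shows that $\sup_A|P_s(x,A)-P_s(y,A)|$ is bounded away from $1$ when $x,y$ lie in a fixed ball. By Harris' theorem [Ha, Theorem 3.6], this overlap and the drift condition (9) give a unique invariant probability measure $\mu$, and Assumption 2 holds with each $W_\varepsilon$, $0<\varepsilon\le\varepsilon_0$.

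Moreover, by (9), the function $u=\exp\big(\varepsilon e^{-c_2t}|x|^2+\varepsilon C_2(1-e^{-c_2t})/c_2\big)$ satisfies $\partial_tu\ge Lu$. Itô's formula and Fatou's lemma then give
$$P_tW_\varepsilon\le C\,W_{\varepsilon e^{-c_2t}} . \tag{10}$$

Fix $p\ge\max(8,C_1/\varepsilon_0)$. Apply (8) to $|f|^{p/8}$, integrate in $y$ over a ball of positive $\mu$-measure, and use Jensen's inequality. This gives $|P_sf|\le C\|f\|_{L^p(\mu)}W_{C_1/p}$. By (10), for some $t_0>s$,
$$|P_{t_0}f|\le C\|f\|_{L^p(\mu)}W_{\varepsilon_0/p}.$$
Since $W_{\varepsilon_0/p}\in L^p(\mu)$, Assumption 2 with this weight shows that $P_t-\mu$ decays exponentially in operator norm on $L^p(\mu)$. Its norm on $L^1(\mu)$ is at most $2$. The Riesz–Thorin theorem and (2) conclude. ∎

**Corollary 10.** *Let $d\ge2$ and $a\ge0$. All the diffusions (6) on $\mathbb R^d$ are hypocoercive if and only if $a\ge1$.*

*Proof.* For $a<1$, take the process of Theorem 8 and add $d-2$ independent coordinates with drifts $-x_i(1+x_i^2)^{(a-1)/2}$. The case $a=1$ follows from Proposition 9. For $a>1$, the bounded function $W=2-(1+|x|^2)^{(1-a)/2}$ satisfies $LW\le-cW$ outside a compact set. Assumption 2 then gives exponential decay on $L^\infty(\mu)$, and interpolation with $L^1(\mu)$ gives it on $L^2(\mu)$. ∎
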